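\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newcommand{\bbA}{\mathbb{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\lcs}{\operatorname{lcs}}
\newcommand{\Enc}{\operatorname{Enc}}

\begin{document}

\title{The Limits of String Submodular Maximization with a Fixed Number of Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Chong, Pezeshki, and Moran used curvature to bound the performance of the greedy strategy for maximizing a string submodular function over strings of length at most $K$. We determine how far any efficient strategy can improve on these bounds when the number $q\ge2$ of actions is fixed and $K$ grows. For postfix monotone functions, the greedy ratio $1-e^{-1}$ is optimal already with two actions. If returns also diminish for blocks of actions, then the optimal ratio is exactly $1-(1-1/q)^q$. With total backward curvature at most $\sigma\le q$ with respect to an optimal string, the two optimal ratios are $\frac1\sigma(1-e^{-\sigma})$ and $\frac1\sigma(1-(1-\sigma/q)^q)$. With total forward curvature at most $\epsilon$, they are $1-\epsilon$ and $1-\epsilon+\epsilon/q$. Each ratio is attained asymptotically with $O(qK^2)$ function evaluations. Exceeding it by a constant requires queries of total length $2^{\Omega(K)}$, and is NP-hard for explicitly given functions.
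\end{abstract}

\section{Introduction}

\subsection{Background}
Let $\bbA$ be a set of $q$ actions, let $\bbA^*$ be the set of finite strings over $\bbA$, and let $f:\bbA^*\to\mathbb R$. Actions may be repeated. We study the problem
\begin{align}
\begin{array}{l}
\text{maximize } f(M)\\
\text{subject to } M\in\bbA^*,\ |M|\le K.
\end{array}
\label{prob}
\end{align}
Let $O$ be a solution. Zhang \emph{et al.}~\cite{ZCPM} proved that if $f$ is string submodular and its total backward curvature with respect to $O$ is $\sigma$, then the greedy strategy obtains at least the fraction
\begin{align}
\frac1\sigma\left(1-\left(1-\frac\sigma K\right)^K\right)
\label{old}
\end{align}
of $f(O)$. They gave further bounds in terms of total and elemental forward curvature.

Could a different strategy do better? The lower bounds known for set functions need an action set that grows with $K$. This is unavoidable: if $f$ ignores order, then \eqref{prob} is solved by trying at most $(K+1)^q$ vectors of multiplicities. If order matters, two actions already give $2^K$ candidates. The case of fixed $q$ therefore isolates the difficulty caused by order, and it is the case that we study.

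\subsection{Related Work}
For monotone submodular set functions under a cardinality constraint, the greedy ratio $1-e^{-1}$ of Nemhauser \emph{et al.}~\cite{NWF} is optimal with polynomially many queries~\cite{NW}, and improving it is NP-hard~\cite{Feige}. Conforti and Cornu\'ejols~\cite{CC} obtained the ratio $(1-e^{-c})/c$ for total curvature $c$. Vondr\'ak~\cite{Vondrak} proved that this ratio is optimal when curvature is measured with respect to the optimum. For total curvature itself, the optimal ratio is $1-c/e$~\cite{SVW}. All these lower bounds use growing ground sets.

For strings, the guarantee $1-e^{-1}$ is due to Streeter and Golovin~\cite{SG} and, under stronger axioms, to Alaei \emph{et al.}~\cite{AMM}. Work after~\cite{ZCPM} has weakened the hypotheses and produced bounds that can be computed along the greedy path~\cite{LCP,VLCP}. Sallam \emph{et al.}~\cite{SZWJ} showed by example that diminishing returns for single actions do not imply diminishing returns for blocks of actions, contrary to a remark in~\cite[Sec.~II-A]{ZCPM}. We will see that the two properties lead to different optimal ratios. We know of no earlier inapproximability result for string submodular functions on a fixed action set.

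Several of our tools come from earlier work. Greedy selection in batches is analyzed in~\cite{NWF,LZCP}, where all possible batches are enumerated. Hiding an optimum inside a function that otherwise depends only on size is the method of~\cite{NW}. Dobzinski and Vondr\'ak~\cite{DV} used list-decodable codes to turn such query bounds into computational hardness. We use the periodic words of Bukh and Ma~\cite{BM} and codes that can be list-decoded from deletions~\cite{GW,GHS}.

\subsection{Relevance to Control}
On--off control, mode switching, and the scheduling of a few sensors all involve a small action set and a long horizon. Our results show that, under the assumptions of~\cite{ZCPM}, a small action set gives no asymptotic advantage in the worst case. It does give an advantage when returns diminish for blocks. In that case the best possible guarantee is attained by a control that switches only $O(q)$ times, however long the horizon is.

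\subsection{Contributions}
The table gives the best ratio that an efficient strategy can guarantee for a string submodular function, for fixed $q\ge2$ and $K\to\infty$. The columns indicate whether diminishing returns are assumed only for single actions or also for blocks.
\begin{center}
\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|c|c}
Assumption & Single actions & Blocks\\ \hline
Postfix monotone & $1-e^{-1}$ & $1-(1-\frac1q)^q$\\
$\sigma(O)\le\sigma$, $0<\sigma\le q$ & $\frac1\sigma(1-e^{-\sigma})$ & $\frac1\sigma(1-(1-\frac\sigma q)^q)$\\
Forward curvature $\le\epsilon$ & $1-\epsilon$ & $1-\epsilon+\frac\epsilon q$
\end{tabular}
\end{center}
The middle column consists of the guarantees of~\cite{ZCPM}, and our contribution there is their optimality. In the last column both directions are new. Its second entry is \eqref{old} with the horizon replaced by the number of actions. We also find the optimal ratios when the elemental forward curvature is at most $h^{1/K}$ for a fixed $h$.

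Section~II gives the definitions. Section~III shows that batches of length $K/q$ can be chosen efficiently. Section~IV constructs the hard instances, and Section~V derives the optimal ratios. Section~VI treats two special classes of objectives, for which we do not claim matching bounds.

\section{Diminishing Returns, Curvature, and Strategies}

\subsection{Diminishing Returns}
We write $MN$ for concatenation, $M_t$ for the prefix of $M$ of length $t$, and $a^i$ for $i$ copies of the action $a$. We write $M\prec N$ if $M$ is a subsequence of $N$, possibly equal to $N$. A \emph{factor} is a contiguous subsequence. Let
\[
f(L\mid M)=f(ML)-f(M),
\]
and let $\opt(f)$ be the optimal value of \eqref{prob}.

Throughout, $f(\varnothing)=0$ and $f$ is \emph{prefix monotone}, that is, $f(L\mid M)\ge0$. We call $f$ \emph{string submodular} if
\[
f(a\mid M)\ge f(a\mid MN)\qquad\forall a\in\bbA,\ M,N\in\bbA^*,
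\]
and \emph{block submodular} if it has the stronger property
\[
f(L\mid M)\ge f(L\mid MN)\qquad\forall L,M,N\in\bbA^*.
\]
It is \emph{postfix monotone} if $f(NM)\ge f(M)$ for all $M,N$.

\subsection{Curvature}
We use the curvatures of~\cite{ZCPM} with denominators cleared. The letters $\sigma$, $\epsilon$, and $\eta$ always denote upper bounds.
\begin{itemize}
\item The \emph{total backward curvature with respect to $O$} is at most $\sigma$, written $\sigma(O)\le\sigma$, if
\begin{align}
f(O\mid N)\ge f(O)-\sigma f(N)\quad\text{for }|N|\le K.
\label{back}
\end{align}
\item The \emph{total forward curvature} is at most $\epsilon$ if $f(a\mid M)\ge(1-\epsilon)f(a)$ for all $a,M$.
\item The \emph{elemental forward curvature} is at most $\eta$ if $f(b\mid Ma)\le\eta f(b\mid M)$ for all $a,b,M$.
\end{itemize}
Postfix monotonicity implies $\sigma(O)\le1$. String submodularity is the case $\eta=1$.

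\subsection{Strategies}
\emph{1) Greedy strategy}: At each of $K$ stages, append an action with the largest gain.

\emph{2) Two-switch strategy}: A \emph{two-switch string} has the form $a^ib^ja^l$ with $a,b\in\bbA$ and $i,j,l\ge0$. Suppose that $K\ge q$, and put $k=\lfloor K/q\rfloor$. Write $K=k_1+\dots+k_m$, where $k_i=k$ for $i<m$ and $1\le k_m\le k$. Start with $H^0=\varnothing$. Obtain $H^i$ by appending to $H^{i-1}$ a two-switch string of length $k_i$ with the largest gain. Return $H^m$.

There are $m\le2q$ rounds, each with at most $q^2\binom{k+2}2\le3K^2$ candidates. The strategy therefore uses at most $6qK^2$ evaluations.

\emph{3) Arbitrary strategies}: A general strategy may be randomized and may query $f$ adaptively, also on strings longer than $K$. We call a ratio $\rho$ \emph{intractable} for a class of instances if both of the following hold.
\begin{itemize}
\item[(H1)] There is $\gamma>0$ such that, for all large $K$ and every strategy whose queries have total length at most $2^{\gamma K}$, there is an instance with horizon $K$ on which the strategy finds a $\rho$-approximation with probability at most $2^{-\gamma K}$.
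\item[(H2)] Finding a $\rho$-approximation is NP-hard on a family of instances in the class whose descriptions allow $f(M)$ to be computed in time polynomial in $K+|M|$. Here $K$ is given in unary.
\end{itemize}
The class has \emph{threshold} $\rho$ if every ratio in $(\rho,1]$ is intractable and a deterministic strategy with $O(qK^2)$ evaluations guarantees $\rho-o(1)$ as $K\to\infty$. The number of actions is fixed in these definitions.

\section{Performance of the Two-Switch Strategy}

We first show that, for a block submodular function, a subsequence is worth at least what its actions contributed to the full string. For a set $J$ of positions in $N$, let $N[J]$ be the corresponding subsequence.

\begin{Lemma}\label{sub}
Let $f$ be block submodular, let $H\in\bbA^*$, and let $N=(x_1,\dots,x_K)$. Put $w_j=f(x_j\mid HN_{j-1})$. Then, for every set $J$ of positions,
\[
f(N[J]\mid H)\ge\sum_{j\in J}w_j.
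\]
\end{Lemma}
\begin{IEEEproof}
Let $v_j=f(N[J\cap(j,K]]\mid HN_j)$, so that $v_0=f(N[J]\mid H)$ and $v_K=0$. If $j\in J$, then $v_{j-1}=w_j+v_j$. If $j\notin J$, then $v_{j-1}\ge v_j$ by block submodularity. Summing over $j$ gives the claim.
\end{IEEEproof}

The next lemma finds a very simple subsequence of prescribed length that carries its share of the weight. The first-passage argument is in the style of the cycle lemma~\cite{DM}.

\begin{Lemma}\label{switch}
Let $N\in\bbA^K$, let its positions have real weights with sum $W$, and let $k$ be an integer with $1\le k\le K/q$. Then there is a set $J$ of $k$ positions, of total weight at least $kW/K$, such that $N[J]$ is a two-switch string.
\end{Lemma}
\begin{IEEEproof}
Subtract $W/K$ from each weight $w_j$, so that $W=0$. Let $n_a$ be the number of positions occupied by $a$, and let $W_a$ be their total weight. Put $S=\{a:n_a<k\}$ and $T=\{b:n_b\ge k\}$. Since $K\ge qk$, the set $T$ is nonempty.

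If $W_b\ge0$ for some $b\in T$, take the $k$ heaviest positions of $b$. Otherwise $W_S:=\sum_{a\in S}W_a=-\sum_{b\in T}W_b>0$, so $S$ is nonempty, and
\[
\sum_{a\in S,\,b\in T}\big[(n_b-k)W_a+(k-n_a)W_b\big]=W_S(K-qk).
\]
The right side is nonnegative. Fix a pair $(a,b)$ whose term is nonnegative, and put $u=k-n_a$ and $v=n_b-n_a$. Then $1\le u\le v$ and
\begin{align}
W_a+\frac uv(W_b-W_a)\ge0.
\label{pair}
\end{align}

Let $\chi_j$ be $1$ at the positions of $b$, $-1$ at the positions of $a$, and $0$ elsewhere. Extend $\chi$ to $\mathbb Z$ with period $K$. Define $X:\mathbb Z\to\mathbb Z$ by $X(0)=0$ and $X(j)-X(j-1)=\chi_j$. Its steps have size at most one, and $X(j+K)=X(j)+v$. Hence the times
\[
\tau_i=\min\{j\in\mathbb Z:X(j)=i\}
\]
exist, increase strictly with $i$, and satisfy $\tau_{i+v}=\tau_i+K$.

For $0\le i<v$, reduce the interval $(\tau_i,\tau_{i+u}]$ modulo $K$ to obtain a cyclic interval $C_i$ of positions. The $v$ intervals $(\tau_i,\tau_{i+1}]$ partition the positions modulo $K$. Thus each position lies in exactly $u$ of the sets $C_i$.

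Let $J_i$ consist of the positions of $b$ inside $C_i$ and the positions of $a$ outside $C_i$. Then $N[J_i]$ is a two-switch string, and
\[
|J_i|=n_a+\sum_{j\in C_i}\chi_j=n_a+u=k.
\]
The weight of $J_i$ is $W_a+\sum_{j\in C_i}\chi_jw_j$. Its average over $i$ is the left side of \eqref{pair}, so some $J_i$ has nonnegative weight.
\end{IEEEproof}

\begin{Theorem}\label{alg}
Let $f$ be block submodular, let $K\ge q$ and $k=\lfloor K/q\rfloor$, and let $O$ solve \eqref{prob}.
\begin{itemize}
\item[(i)] If $\sigma(O)\le\sigma$, where $0<\sigma\le q$, then
\[
f(H^m)\ge\frac1\sigma\left(1-\prod_{i=1}^m\Big(1-\frac{\sigma k_i}K\Big)\right)f(O).
\]
\item[(ii)] With no curvature assumption, $f(H^1)\ge\frac kKf(O)$.
\item[(iii)] If the total forward curvature is at most $\epsilon\le1$ and $a$ maximizes $f(a)$ over $\bbA$, then
\[
f(H^1a^{K-k})\ge\Big(1-\epsilon+\frac{\epsilon k}K\Big)f(O).
\]
\end{itemize}
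\end{Theorem}
\begin{IEEEproof}
Extend $O$, if necessary, to a string $N$ of length $K$. The weights in Lemma~\ref{sub} for $H=H^{i-1}$ have sum $f(N\mid H^{i-1})\ge f(O\mid H^{i-1})$. Lemmas~\ref{sub} and~\ref{switch} therefore give
\begin{align}
f(H^i)-f(H^{i-1})\ge\frac{k_i}Kf(O\mid H^{i-1}).
\label{step}
\end{align}

(i) Put $\Delta_i=f(O)-\sigma f(H^i)$. By \eqref{back} and \eqref{step}, $\Delta_i\le(1-\sigma k_i/K)\Delta_{i-1}$. The factors are nonnegative because $\sigma\le q$, so we may iterate this inequality.

(ii) Take $i=1$ in \eqref{step}.

(iii) Diminishing returns give $f(O)\le Kf(a)$. Each of the last $K-k$ actions thus gains at least $(1-\epsilon)f(O)/K$. Add these gains to (ii).
\end{IEEEproof}

The ratio in (i) equals $\frac1\sigma(1-(1-\sigma/q)^q)$ when $q$ divides $K$, and tends to this value as $K\to\infty$. It is never below \eqref{old}, because $1-\sigma k_i/K\le(1-\sigma/K)^{k_i}$.

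The greedy strategy does not share this improvement, as the standard tight example shows. On two actions $a,b$ with multiplicities $n_a,n_b$, let
\[
f=1-(1-1/K)^{n_a}\max\{1-n_b/K,0\}.
\]
This function is block submodular and postfix monotone. The string $a^K$ is greedy and has value $1-(1-1/K)^K$, whereas $f(b^K)=1$.

\section{Hard Instances}

In our instances the gain of an action depends on a clock. The clock normally advances by one unit per action, but it runs at a lower rate $r$ along certain hidden strings. To obtain block submodularity we let subsequences of the hidden strings use the slow clock too. Every string has a constant subsequence of density at least $1/q$, so we can then conceal the hidden strings only if $r\ge1/q$.

\subsection{Clocks}
Fix $d>0$, $r<1$, and a possibly empty family $\cO\subseteq\bbA^K$. A \emph{shortcut} of a string $O\in\bbA^K$ is a pair $(Q,s)$, with $s\in\{0,\dots,K\}$, that satisfies the condition for the clock in use:
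\begin{itemize}
\item \emph{Prefix clock} (any $r<1$): $Q=O_s$.
\item \emph{Subsequence clock} ($1/q\le r<1$): $Q\prec O_s$.
\end{itemize}
A \emph{parsing} of $M$ writes $M$ as a concatenation of pieces. A piece is either a single action, at cost $1$, or the string $Q$ of a shortcut $(Q,s)$ of a member of $\cO$, at cost $d+rs$. Let $D(M)=D_\cO(M)$ be the least cost of a parsing. Empty pieces have positive cost, so the minimum exists and $D(\varnothing)=0$.

\begin{Lemma}\label{clock}
Both clocks satisfy:
\begin{itemize}
\item[(i)] $D(NM)\le D(N)+D(M)$;
\item[(ii)] $D(M)+r\le D(Ma)\le D(M)+1$;
\item[(iii)] $D(M)\ge\min\{|M|,d+r|M|\}$, with equality if $M$ is a prefix of a member of $\cO$.
\end{itemize}
The subsequence clock also satisfies:
\begin{itemize}
\item[(iv)] $M\prec N$ implies $D(M)\le D(N)$.
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
Concatenating parsings proves (i) and the upper bound in (ii). For the lower bound, consider the last piece in an optimal parsing of $Ma$. If it is a single action, removing it lowers the cost by $1>r$. If it is a shortcut $(Qa,s)$, replacing it by the shortcut $(Q,s-1)$ changes the cost by $-r$.

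For (iii), a parsing without shortcuts costs $|M|$. Each shortcut costs at least $d+r|Q|$ and each single action costs at least $r$, so any other parsing costs at least $d+r|M|$. Both costs are available for a prefix of a member of $\cO$.

For (iv), delete the surplus actions from a parsing of $N$. Each shortcut remains a shortcut with the same $s$.
\end{IEEEproof}

\subsection{Objective Functions}
For $0<z<1$ and a cap $\kappa\in\{1,\infty\}$, define
\begin{align}
g(M)=(1-z)\sum_{t=0}^{|M|-1}z^{D(M_t)},\quad f_\cO=\min\{\kappa,g\}.
\label{def}
\end{align}
Note that $f_\emptyset(M)=1-z^{|M|}$.

\begin{Lemma}\label{obj}
The function $f=f_\cO$ is prefix monotone and has the following properties.
\begin{itemize}
\item[(i)] Its elemental forward curvature is at most $z^r$.
\item[(ii)] For all $M$ and $N$,
\begin{align}
f(NM)\ge f(N)+f(M)-f(N)f(M).
\label{mult}
\end{align}
Hence $\sigma(M)\le f(M)$, and $f$ is postfix monotone if $\kappa=1$.
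\item[(iii)] With the subsequence clock, $f$ is block submodular.
\item[(iv)] Every $O\in\cO$ solves \eqref{prob}, with value $\min\{\kappa,V_K\}$, where
\[
V_K=(1-z)\sum_{t=0}^{K-1}z^{\min\{t,\,d+rt\}}\ge1-z^K.
\]
\end{itemize}
\end{Lemma}
\begin{IEEEproof}
From \eqref{def} we have
\begin{align}
f(L\mid M)=\min\{g(L\mid M),\ \kappa-f(M)\}\ge0.
\label{cap}
\end{align}

(i) If $f(Ma)=\kappa$, then $f(b\mid Ma)=0$. Otherwise $g(Mb)=g(Ma)<\kappa$, and Lemma~\ref{clock}(ii) gives
\[
f(b\mid Ma)\le(1-z)z^{D(M)+r}=z^rf(b\mid M).
\]

(ii) Since $D(Na)\le D(N)+1$,
\[
z^{D(Na)}\ge z^{D(N)+1}=z^{D(N)}-g(a\mid N).
\]
Induction on $|N|$ yields
\begin{align}
z^{D(N)}\ge1-g(N).
\label{inv}
\end{align}
By Lemma~\ref{clock}(i) and \eqref{inv},
\[
g(M\mid N)\ge z^{D(N)}g(M)\ge(1-g(N))g(M).
\]
This is \eqref{mult} for $\kappa=\infty$. For $\kappa=1$, the right side of \eqref{mult} is at most $1$, so we may assume that $g(NM)<1$. Then $f$ and $g$ agree at $N$ and at $NM$, and \eqref{mult} follows from $g(M)\ge f(M)$ and $g(N)<1$.

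(iii) By Lemma~\ref{clock}(iv), $D(ML_t)\le D(MNL_t)$ for every $t$. Hence $g(L\mid M)\ge g(L\mid MN)$. Neither term in \eqref{cap} can therefore increase when $M$ is extended.

(iv) This follows term by term from Lemma~\ref{clock}(iii).
\end{IEEEproof}

\subsection{Concealing the Hidden Strings}
We need two facts about subsequences. The first is proved in Appendix~A.

\begin{Lemma}\label{random}
For every $q\ge2$ and $0<\beta<1$ there is $\gamma_0>0$ with the following property. For all large $K$, there is a random string $O\in\bbA^K$ such that $\Pr[T\prec O]\le2^{-\gamma_0K}$ for every fixed $T$ with $|T|\ge(1/q+\beta)K$.
\end{Lemma}

The second is the deletion-only case of~\cite[Thm.~1.3]{GHS}, which goes back to~\cite{GW}. We use it only for NP-hardness.

\begin{Lemma}[\cite{GHS}]\label{code}
Let $q\ge2$ and $0<\beta<1-1/q$. For all large $K$ there is a code $\Enc:\{0,1\}^{n}\to\bbA^K$, with $n=\Omega(K)$, that has a polynomial-time encoder and a polynomial-time list decoder. Given $T$ with $|T|\ge(1/q+\beta)K$, the decoder lists every $x$ with $T\prec\Enc(x)$.
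\end{Lemma}

\begin{Proposition}\label{hide}
Fix $q\ge2$, one of the two clocks, a rational rate $r$ allowed for it, and a rational $\beta$ with $0<\beta<1-r$. Put $d=\lceil\beta K\rceil$. Suppose that one polynomial-time rule computes values $f_\cO(M)$ from $K$ and the sequence $(D_\cO(M_t))_{t\le|M|}$. Suppose also that, for all large $K$, every $f_\cO$ belongs to a given class and
\begin{align}
\opt(f_\emptyset)<\rho\,\opt(f_\cO)\quad\text{whenever }\cO\ne\emptyset,
\label{gap}
\end{align}
where $\rho\le1$. Then $\rho$ is intractable for that class.
\end{Proposition}
\begin{IEEEproof}
Say that $M$ \emph{exposes} $O$ if $O$ has a shortcut $(Q,s)$ such that $Q$ is a factor of $M$ and $d+rs<|Q|$. A shortcut with $d+rs\ge|Q|$ can be replaced by single actions at no extra cost. Hence $f_\cO(M)$ is unchanged if we remove from $\cO$ any members that $M$ does not expose.

We first describe what exposure implies for each clock. With the prefix clock, it requires $s>d/(1-r)$. Thus $O_\ell$ is a factor of $M$, where $\ell=\lfloor d/(1-r)\rfloor=\Omega(K)$.

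With the subsequence clock, it requires $|Q|>d+s/q$. Let $a$ be a most frequent action in the last $K-s$ positions of $O$. Then $Qa^{\lceil(K-s)/q\rceil}$ is a subsequence of $O$ of length greater than $K/q+d$. Define the \emph{tests} of $M$ to be the prefixes of length $\lceil K/q+d\rceil$ of the strings $Qa^K$, where $a\in\bbA$ and $Q$ is a factor of $M$ with $1\le|Q|\le K$. There are at most $qK|M|$ tests, and they do not depend on $O$. If $M$ exposes $O$, then some test is a subsequence of $O$.

\emph{(H1).} Choose $O$ uniformly for the prefix clock, and as in Lemma~\ref{random} for the subsequence clock. A union bound gives $\gamma>0$ such that, for large $K$, every fixed $M$ exposes $O$ with probability at most $|M|2^{-3\gamma K}$.

Fix the random choices of a strategy and run it on $f_\emptyset$. Its queries and its output do not depend on $O$, and their total length is at most $2^{\gamma K}+K\le2^{2\gamma K}$. With probability at least $1-2^{-\gamma K}$, none of them exposes $O$. In that event the run on $f_{\{O\}}$ is identical, and its output has value at most $\opt(f_\emptyset)$. By \eqref{gap}, this is not a $\rho$-approximation. Averaging over the random choices of the strategy and then fixing $O$ proves (H1).

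\emph{(H2).} Let $\varphi$ be a Boolean formula, and let $K$ be a sufficiently large constant multiple of its length. For the subsequence clock, encode assignments by Lemma~\ref{code}, adding unused variables as needed. For the prefix clock, let $\Enc(x)$ spell out $x$ with two actions within the first $\ell$ positions, followed by fixed padding. Put
\[
\cO=\{\Enc(x):x\text{ satisfies }\varphi\}.
\]

Given $M$, we can compute in polynomial time a list that contains every $x$ for which $M$ exposes $\Enc(x)$. For the prefix clock we read the candidates from the factors of $M$. For the subsequence clock we decode the tests of $M$. We keep the candidates that satisfy $\varphi$, encode them, and compute each $D_\cO(M_t)$ as a shortest path through the positions of $M$. Thus $f_\cO(M)$ can be computed from $\varphi$ in polynomial time.

If $\varphi$ is unsatisfiable, then $f_\cO=f_\emptyset$. Otherwise, by \eqref{gap}, any $\rho$-approximation $M$ has $f_\cO(M)>f_\emptyset(M)$. Comparing these two values decides satisfiability.
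\end{IEEEproof}

\section{Optimal Ratios}

\subsection{Backward and Elemental Curvature}
For $\sigma,h>0$, let $\mathcal F(\sigma,h)$ be the class of instances whose elemental forward curvature is at most $h^{1/K}$ and that have a solution $O$ with $\sigma(O)\le\sigma$. The case $h=1$ is that of string submodular functions. Let $\mathcal B(\sigma,h)$ consist of the block submodular instances in $\mathcal F(\sigma,h)$. For $\sigma r<1$, define
\[
\Phi(\sigma,r)=\frac1\sigma\left(1-(1-\sigma r)^{1/r}\right),
\]
with $\Phi(\sigma,0)=\frac1\sigma(1-e^{-\sigma})$ by continuity.

\begin{Theorem}\label{main}
Fix $q\ge2$ and $\sigma,h>0$, and suppose that $r_0:=(1-h)/\sigma<1$.
\begin{itemize}
\item[(i)] The threshold of $\mathcal F(\sigma,h)$ is $\Phi(\sigma,r_0)$, and the greedy strategy attains it.
\item[(ii)] If $h\le1$, then the threshold of $\mathcal B(\sigma,h)$ is $\Phi(\sigma,\max\{r_0,1/q\})$ for $\sigma<q$, and $1/q$ for $\sigma\ge q$.
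\end{itemize}
For $\sigma\le1$, both statements remain true if the classes are restricted to postfix monotone functions.
\end{Theorem}
\begin{IEEEproof}
\emph{Guarantees.} We recall the argument of~\cite[Prop.~1]{ZCPM}. Put $\eta=h^{1/K}$ and $K_\eta=\sum_{j=0}^{K-1}\eta^j$. For every $G$ we have $f(O\mid G)\le K_\eta\max_af(a\mid G)$. Together with \eqref{back}, this shows that for large $K$ the greedy ratio is at least
\[
\frac1\sigma\left(1-\Big(1-\frac\sigma{K_\eta}\Big)^K\right).
\]
We have $K/K_\eta\to(\ln h)/(h-1)$, read as $1$ if $h=1$. Hence the ratio tends to $\Phi(\sigma,r_0)$. This gives the guarantee in (i), and in (ii) when $r_0\ge1/q$. The other guarantees in (ii) follow from Theorem~\ref{alg}(i) and (ii).

\emph{Intractability.} For (i), use the prefix clock and put $r_*=r_0$. For (ii) with $\sigma<q$, use the subsequence clock and put $r_*=\max\{r_0,1/q\}$. In both cases $r_*<1$ and $\sigma r_*<1$. Fix $\rho$ with $\Phi(\sigma,r_*)<\rho\le1$.

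Let $c_*=-\ln(1-\sigma r_*)/r_*$, or $c_*=\sigma$ if $r_*=0$. Then $c_*>0$ and
\begin{gather*}
\int_0^1c_*e^{-c_*r_*x}\,dx=\sigma,\qquad e^{-c_*r_*}=1-\sigma r_*\le h,\\
(1-e^{-c_*})/\sigma=\Phi(\sigma,r_*).
\end{gather*}
With $c_*$ fixed, raising the rate strictly decreases both the integral and the exponential. Choose a rational $r\in(r_*,1)$ close to $r_*$, then a rational $c>0$ close to $c_*$, and then a small rational $\beta\in(0,1-r)$. By continuity, we can ensure that
\[
V:=\int_0^1ce^{-c\min\{x,\,\beta+rx\}}\,dx
\]
satisfies
\begin{align}
V<\sigma,\qquad e^{-cr}<h,\qquad 1-e^{-c}<\rho V.
\label{strict}
\end{align}

Let $p$ be the denominator of $r$. In \eqref{def}, take
\[
d=\lceil\beta K\rceil,\qquad z=\Big(1-\frac c{pK}\Big)^p,
\]
with $\kappa=1$ if $\sigma\le1$ and $\kappa=\infty$ otherwise. Each $pD(M_t)$ is an integer of absolute value $O(t)$, so the values of $f_\cO$ are rational and can be computed from the clock in polynomial time. As $K\to\infty$, we have $z^K\to e^{-c}$ and, by convergence of Riemann sums, $V_K\to V$. For large $K$, \eqref{strict} therefore gives
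\[
V_K<\sigma,\qquad z^r<h^{1/K},\qquad 1-z^K<\rho V_K.
\]
By Lemma~\ref{obj}, the first two inequalities place every $f_\cO$, including $f_\emptyset$, in the required class. These functions are postfix monotone if $\sigma\le1$. Since $V_K<\kappa$, the third inequality is \eqref{gap}. Proposition~\ref{hide} shows that $\rho$ is intractable.

It remains to treat (ii) with $\sigma\ge q$. The class $\mathcal B(\sigma,h)$ contains $\mathcal B(\sigma',h)$ for every $\sigma'<q$. As $\sigma'\uparrow q$, we eventually have $(1-h)/\sigma'\le1/q$, and $\Phi(\sigma',1/q)\to1/q$.
\end{IEEEproof}

Part (i) shows that Theorem~1(i) of~\cite{ZCPM} is asymptotically optimal among efficient strategies, even for two actions. The same holds for Theorem~2 and Proposition~1(i) of that paper when $\eta^K=h$ is fixed and $\sigma+h>1$. Taking $\sigma=h=1$ gives the following result.

\begin{Corollary}
For every fixed $q\ge2$, the threshold for postfix monotone string submodular functions is $1-e^{-1}$. The threshold for postfix monotone block submodular functions is $1-(1-1/q)^q$.
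\end{Corollary}

For two actions, the two forms of diminishing returns thus give the thresholds $0.632\ldots$ and $3/4$.

\subsection{Forward Curvature}
As in Theorem~1(ii) of~\cite{ZCPM}, postfix monotonicity is not assumed in the next result.

\begin{Theorem}\label{forward}
Fix $q\ge2$ and $0<\epsilon\le1$. Among functions with total forward curvature at most $\epsilon$, the threshold is
\begin{itemize}
\item[(i)] $1-\epsilon$ for string submodular functions;
\item[(ii)] $1-\epsilon+\epsilon/q$ for block submodular functions.
\end{itemize}
\end{Theorem}
\begin{IEEEproof}
The guarantees are Theorem~1(ii) of~\cite{ZCPM} and Theorem~\ref{alg}(iii) above. For intractability, we may decrease $\epsilon$ slightly and assume that it is rational. Use the prefix clock with $r=0$ for (i), and the subsequence clock with $r=1/q$ for (ii). Put $d=\lceil\beta K\rceil$ and define $f_\cO$ by its gains:
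\[
f_\cO(a\mid M)=
\begin{cases}
1,&D(M)\le d+rK,\\
1-\epsilon,&\text{otherwise.}
\end{cases}
\]
The total forward curvature is at most $\epsilon$. Lemma~\ref{clock}(ii) gives string submodularity, and Lemma~\ref{clock}(iv) gives block submodularity in case (ii). By Lemma~\ref{clock}(iii), every $O\in\cO$ has value $K$. On the other hand,
\[
\opt(f_\emptyset)\le(1-\epsilon)K+\epsilon(d+rK+1).
\]
Given $\rho>1-\epsilon+\epsilon r$, inequality \eqref{gap} holds for small $\beta$ and large $K$. Now apply Proposition~\ref{hide}.
\end{IEEEproof}

\section{Applications}

\subsection{Task Assignment}
The first application in~\cite{ZCPM} has the objective
\[
f(a_1,\dots,a_t)=\frac1n\sum_{i=1}^n\Big(1-\prod_{j=1}^t(1-p_i^j(a_j))\Big),
\]
where $p_i^j(a)$ is the probability that action $a$ completes subtask $i$ at stage $j$. Suppose that these probabilities are non-increasing in $j$. The contribution of subtask $i$ to $nf(L\mid M)$ is the probability that $M$ fails, multiplied by the probability that $L$ succeeds when started at stage $|M|+1$. Neither factor increases when $M$ is extended. Hence $f$ is block submodular, and Theorem~\ref{alg} applies. We make no hardness claim for this special form.

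\subsection{Sequence-Submodular Functions}
Motivated by advertisement allocation, Alaei \emph{et al.}~\cite{AMM} study functions for which $M\prec N$ implies
\begin{align}
f(M)\le f(N),\qquad f(L\mid M)\ge f(L\mid N)\quad\forall L.
\label{seq}
\end{align}
These functions are block submodular and postfix monotone. For $q$ actions, Theorem~\ref{alg} therefore raises their asymptotic guarantee from $1-e^{-1}$ to $1-(1-1/q)^q$. The instances of Section~IV need not satisfy \eqref{seq}, and we do not know the threshold of this smaller class. A different clock gives the following bound.

\begin{Theorem}
Let $q\ge2$, and let $0<\alpha<1$ satisfy
\begin{align}
-2\alpha\ln\alpha-2(1-\alpha)\ln(1-\alpha)<\alpha\ln q.
\label{ent}
\end{align}
Then (H1) holds for the functions satisfying \eqref{seq} and every $\rho>1+\alpha-e^{\alpha-1}$.
\end{Theorem}
\begin{IEEEproof}
Choose $O\in\bbA^K$ uniformly, and let $\lcs$ denote the length of a longest common subsequence. Put $\ell=\lceil\alpha K\rceil$ and
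\begin{align*}
D_0(t)&=\max\{\min\{t,K\}-\ell,\,0\},\\
D(M)&=\min\{D_0(|M|),\ |M|-\lcs(M,O)\}.
\end{align*}
Inserting an action anywhere increases $D$ by $0$ or $1$. Define $g$ and $f$ by \eqref{def} with $z=1-1/K$ and $\kappa=1$. Then \eqref{cap} and \eqref{inv} still hold, and $f(O)=1$. Moreover,
\begin{align*}
g(MaL)&\ge g(M)+(1-z)(1-g(M))+z\,g(L\mid M)\\
&=1-z+z\,g(ML).
\end{align*}
Thus $f(MaL)\ge f(ML)$, which gives the first part of \eqref{seq}. The second part follows because neither term in \eqref{cap} increases when an action is inserted into $M$.

Fix $M$, and let $M'$ be its prefix of length $\min\{K,|M|\}$. By a union bound and \eqref{ent},
\[
\Pr[\lcs(M',O)\ge\ell]\le\binom K\ell^2q^{-\ell}=2^{-\Omega(K)}.
\]
Outside this event, $D(M_t)=D_0(t)$ for every $t$, so $f(M)$ equals the value given by the clock $D_0$. For $|M|\le K$, that value is at most $\ell/K+1-z^{K-\ell}$, which tends to $1+\alpha-e^{\alpha-1}$. The argument for (H1) in Proposition~\ref{hide} now applies, with the function given by $D_0$ in place of $f_\emptyset$.
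\end{IEEEproof}

The bound is less than $1$ for every $\alpha<1$, and $\alpha=0.91$ satisfies \eqref{ent} for $q=2$. Thus two actions already rule out a polynomial-time approximation scheme in the query model. For $q\ge10$ we may take $\alpha=3/\sqrt q$, since the left side of \eqref{ent} is at most $2\alpha\ln(e/\alpha)$. The bound is then at most $1-e^{-1}+3/\sqrt q$.

\section{Conclusion}
We have determined the optimal ratios for length-constrained string submodular maximization with a fixed action set, in terms of forward curvature and of backward curvature with respect to the optimum. With diminishing returns for single actions, the corresponding greedy guarantees of~\cite{ZCPM} are asymptotically optimal. With diminishing returns for blocks, the number of actions takes the place of the horizon. We have not determined the thresholds for the class \eqref{seq}, for string-matroid constraints with $q$ actions, or for a bound below one on the backward curvature taken over all strings.

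\appendices
\section{Proof of Lemma~\ref{random}}
Identify $\bbA$ with $\{1,\dots,q\}$. Put $R=\lceil4/\beta\rceil$ and $B=qR^R$. Following Bukh and Ma~\cite{BM}, consider the $R$ words
\[
P^{(i)}=\big(1^{R^i}2^{R^i}\cdots q^{R^i}\big)^{R^{R-i}},\qquad i=1,\dots,R,
\]
each of length $B$.

Let $Z$ be a common subsequence of $P^{(i)}$ and $P^{(j)}$, where $i<j$. As a subsequence of $P^{(j)}$, it has at most $B/R^j$ maximal constant runs. These runs embed in disjoint factors of $P^{(i)}$. A factor of $P^{(i)}$ of length $y$ contains at most $y/q+R^i$ copies of any one action. Therefore
\begin{align}
|Z|\le\frac Bq+R^i\frac B{R^j}\le B\Big(\frac1q+\frac1R\Big).
\label{lcs}
\end{align}

For any string $U$, let $y_i$ be the length of the longest prefix of $U$ that is a subsequence of $P^{(i)}$. The shorter of two such prefixes is a common subsequence of the two words. Hence at most one $y_i$ exceeds the right side of \eqref{lcs}. Since every $y_i$ is at most $B$,
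\begin{align}
\frac1R\sum_{i=1}^Ry_i\le B\Big(\frac1q+\frac2R\Big)\le B\Big(\frac1q+\frac\beta2\Big).
\label{mean}
\end{align}

Concatenate $n=\lceil K/B\rceil$ words chosen independently and uniformly from $P^{(1)},\dots,P^{(R)}$. Let $O$ be the prefix of length $K$ of the result. Match the actions of $T$ to the concatenation from left to right, each at the earliest possible position. Let $Y_j\in[0,B]$ be the number of actions matched in the $j$th word. Applying \eqref{mean} to the part of $T$ that is still unmatched shows that the conditional mean of $Y_j$, given the earlier words, is at most $B(1/q+\beta/2)$.

If $T\prec O$, then $\sum_jY_j=|T|\ge(1/q+\beta)K$. For large $K$, this exceeds the sum of the conditional means by at least $\beta K/4$. The Azuma--Hoeffding inequality gives
\[
\Pr[T\prec O]\le\exp\left(-\frac{(\beta K/4)^2}{2nB^2}\right).
\]
Since $n\le K$ and $B$ depends only on $q$ and $\beta$, the lemma follows.

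\end{document}
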